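# Optimal Estimation of Autoregressive Models under an Unknown Measurement Error Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrections for measurement error in autoregressive (AR) models usually start from an assumed form of the error. We ask what can be learned when each observation is an arbitrary unknown function of finitely many recent true values and noise variables. For an unknown smooth innovation law, and under two nondegeneracy conditions, we show that the order and the coefficients can still be estimated, and we find the minimax rate. For AR(1) it is
$$T^{-1/2}\exp\Big\{(1+o(1))\sqrt{\log(1/|\phi_1|)\,\log T}\Big\}.$$
For almost every AR($p$) model it is $T^{-1/2}\exp\{(C_\phi+o(1))(\log T)^{p/(p+1)}\}$, where $C_\phi$ is explicit. An estimating equation method attains this rate uniformly over each of a nested family of model classes, and no smaller constant is possible over all of them. In particular, uniform root-$T$ estimation is impossible, even when the innovations are known to be Gaussian. For mechanisms without reporting delay, we also recover nonlinear forecasts of the true series, up to location and scale, at rate $T^{-1/2+o(1)}$.

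## 1 Introduction

Recorded time series in epidemiology, economics and the environmental sciences are seldom the quantities that a model describes. Readings are noisy, rounded or censored, and counts are incomplete and reported late. An autoregression fitted to such data is biased, and the usual remedies require the analyst to say how the errors arise.

Several forms of error have been studied. Walker (1960), Pagano (1974) and Staudenmayer and Buonaccorsi (2005) developed root-$T$ estimators under additive white noise. Dedecker et al. (2014) treated nonlinear autoregressions with additive noise of known law. Chen and Fan (2006) allowed an unknown strictly monotone transformation without noise. Gassiat et al. (2020) proved identifiability and consistency for a Markov signal in additive noise of unknown law, and left rates open.

Less is known for general mechanisms. Hu and Schennach (2008) and Hu and Shum (2012) obtained identification from conditional independence and injectivity of integral operators. Injectivity fails when a continuous variable is recorded on a finite scale. Minimax rates are available when the hidden state takes finitely many values (De Castro et al. 2016). An et al. (2022) estimated a non-invertible observation function when the latent dynamics are known. We know of no rate for the AR coefficients when the mechanism is left unspecified.

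Our starting point is Zhang and Yi (2020). They corrected the AR estimating equations for additive and multiplicative errors with given parameters, and applied the method to COVID-19 mortality rates. These data suffer from under-reporting and incubation delays, and no validation sample was available. They therefore varied the error model and its parameters in a sensitivity analysis, and some conclusions varied with them. This raises the question of whether the error model has to be specified at all, and what it costs not to specify it.

In this article we answer that question for mechanisms with finite memory. The autocovariances of the observed series are, to all orders, sums of powers of the *products* of the characteristic roots. The mechanism affects only the weights. Estimating equations that annihilate a growing number of these products lose only a subpolynomial factor relative to $T^{-1/2}$. We then prove that this loss is unavoidable, including the constant in its exponent, even for methods that use the full likelihood.

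Section 2 gives the setup, and Section 3 describes the impact of measurement error. Section 4 develops estimation and forecasting. Section 5 gives the lower bound, and Section 6 is a discussion. Regularity conditions and proofs are in the Appendix.

## 2 Model Setup and Framework

### 2.1 Time Series Model

The true series is the stationary solution of
$$X_t=\phi_0+\sum_{j=1}^p\phi_jX_{t-j}+\epsilon_t, \tag{1}$$
where the $\epsilon_t$ are independent with mean zero and a common unknown density $\nu$. Let $\phi=(\phi_1,\ldots,\phi_p)^{\rm T}$ and $\mu=E(X_t)$. The roots $\lambda_1,\ldots,\lambda_p$ of $z^p-\phi_1z^{p-1}-\cdots-\phi_p$ are assumed distinct, with $0<|\lambda_i|<1$. Write
$$a_i=\log(1/|\lambda_i|),\qquad \lambda_{\max}=\max_i|\lambda_i|.$$

The state $S_t=(X_t-\mu,\ldots,X_{t-p+1}-\mu)^{\rm T}$ satisfies $S_t=AS_{t-1}+\mathbf e_1\epsilon_t$, where $A$ is the companion matrix and $\mathbf e_i$ is the $i$th unit vector. The eigenvectors of $A$ are $V_i=(1,\lambda_i^{-1},\ldots,\lambda_i^{1-p})^{\rm T}$, and $V$ is the matrix with these columns. Put $Z(s)=V^{-1}s$ and $Z_{i,t}=Z_i(S_t)$. Then
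$$X_t-\mu=\sum_{i=1}^pZ_{i,t},\qquad Z_{i,t}=\lambda_iZ_{i,t-1}+Z_i(\mathbf e_1)\epsilon_t. \tag{2}$$

### 2.2 Products of the Roots

For a vector $\alpha$ of $p$ nonnegative integers, let $|\alpha|=\sum_i\alpha_i$, $\alpha!=\prod_i\alpha_i!$ and $\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}$. Let $\mathcal I_x=\{\alpha\ne0:|\lambda^\alpha|\ge e^{-x}\}$ and $\Delta=p!\,a_1\cdots a_p$. Counting lattice points in a simplex gives, as $x\to\infty$,
$$\mathcal N(x):=|\mathcal I_x|=\frac{x^p}{\Delta}+O(x^{p-1}),\qquad 
\mathcal S(x):=-\sum_{\alpha\in\mathcal I_x}\log|\lambda^\alpha|=\frac{p\,x^{p+1}}{(p+1)\Delta}+O(x^p). \tag{3}$$
Our rates are governed by
$$N_T=\Delta^{-1/(p+1)}\Big(\frac{p+1}{2p}\log T\Big)^{p/(p+1)}. \tag{4}$$
By (3), $N_T$ is asymptotically the number of largest moduli $|\lambda^\alpha|$ that must be multiplied together to reach $T^{-1/2}$. For $p=1$, $N_T=\sqrt{(\log T)/a_1}$.

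## 3 Measurement Error and Impact

### 3.1 Measurement Error Model

For $t=1,\ldots,T$ we observe
$$X_t^*=g(X_{t-d},\ldots,X_t,\;U_{t-d},\ldots,U_t). \tag{5}$$
The $U_t$ are independent, identically distributed, and independent of the true series. Their law, the memory $d$ and the real measurable function $g$ are unknown. We call the mechanism *delay-free* if $g$ involves the true series only through $X_t$.

Model (5) contains the two models of Zhang and Yi (2020),
$$X_t^*=\theta_0+\theta_1X_t+e_t\qquad\text{and}\qquad X_t^*=\theta_1e_tX_t, \tag{6}$$
in which $e_t$ has finite variance and mean zero or one, respectively. It also contains censoring, rounding, binary or count readings, bounded random delays, and errors that are correlated over a finite range with each other or with the innovations.

Fix a strictly increasing $\psi:\mathbb R\to[-1,1]$ and put $Y_t=\psi(X_t^*)$, so that no moment of $X_t^*$ is needed. Let $\gamma_n={\rm Cov}(Y_0,Y_n)$, and let $\mathcal F_t$ be generated by $\{(\epsilon_s,U_s):s\le t\}$.

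For an integer $K\ge2$, let $\mathcal M_K$ be the class of models (1) and (5) satisfying Conditions (R1)–(R4) of Appendix A.1. Condition (R1) bounds $p$, $d$ and the roots. Condition (R2) asks for a smooth innovation density with light tails. Condition (R3) says that the roots are distinct and that no root is a product of two or more roots. Condition (R4) says that the mechanism does not erase any root from the autocovariances.

### 3.2 Autocovariances of the Observed Series

**Theorem 1.** *Assume (R1)–(R3). There is a constant $C$, depending only on $K$, with the following property. For every $\mathcal F_0$-measurable $W$ with $|W|\le1$, there are numbers $c_\alpha(W)$ such that*

*(1) for all $k\ge1$ and $n\ge d+p+1$,*
$$\Big|{\rm Cov}(W,Y_n)-\sum_{0<|\alpha|<k}c_\alpha(W)\lambda^{n\alpha}\Big|\le(Ck)^{Ck}\lambda_{\max}^{kn};$$

*(2) $|c_\alpha(W)|\le(C|\alpha|)^{C|\alpha|}$, and $c_{\mathbf e_i}(W)=b_iE(WZ_{i,0})$, where $b_i$ does not depend on $W$.*

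The proof is in Appendix A.2. For Gaussian series such expansions go back to Mehler's formula. For related expansions of non-Gaussian linear processes, see Avram and Taqqu (1987) and Ho and Hsing (1996). We need the explicit dependence on $k$, uniformly in $g$.

Write $c_\alpha=c_\alpha(Y_0)$ and $c_i=c_{\mathbf e_i}$. Condition (R4) bounds the $c_i$ away from zero. The next result verifies it, for large enough $K$, in common situations.

**Theorem 2.** *Assume (R1)–(R3) and a delay-free mechanism. Put $f(x)=E(Y_0\mid X_0=x)$.*

*(1) All the $b_i$ equal $b=\frac{d}{dy}Ef(X_0+y)\big|_{y=0}$.*

*(2) Suppose that $\nu>0$ and that $f$ is nondecreasing and nonconstant. Then $b>0$. Moreover, all the $c_i$ are nonzero if $p=1$, or if $\nu$ is Gaussian, or if all the roots are positive.*

*(3) Under either model in (6) with $\theta_1\ne0$, all the $c_i$ are nonzero when $\psi(y)=\tanh(y/M)$ and $M$ is large enough.*

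The proof is in Appendix A.3.

## 4 Methodology for an Unknown Error Mechanism

### 4.1 Estimation of Model Parameters

Let $\widehat\gamma_n=(T-n)^{-1}\sum_{t=1}^{T-n}Y_tY_{t+n}-\bar Y^2$. For a polynomial $q(z)=\sum_jq_jz^j$, define
$$\mathcal L_n[q]=\sum_jq_j\gamma_{n+j},\qquad \widehat{\mathcal L}_n[q]=\sum_jq_j\widehat\gamma_{n+j}.$$
The lagged Yule–Walker equations for additive noise take $q$ to be the characteristic polynomial. Theorem 1 suggests a polynomial that also vanishes at the largest products of the roots. Each added factor reduces the bias, but it also shrinks the signal from $\lambda_i$ by about $|\lambda_i|$. The following procedure balances the two effects.

**Step 1 (order and pilot estimate).** Let $k_0=6K^2$ and $n_1=\lceil(\log T)/(12K)\rceil$. For a complex vector $\zeta$ of length between $1$ and $K$, put $R_\zeta(z)=\prod_{0<|\alpha|<k_0}(z-\zeta^\alpha)$. Call $\zeta$ *admissible* if $e^{-K}\le|\zeta_i|\le e^{-1/K}$ for all $i$ and
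$$\max_{0\le j\le k_0^K}\big|\widehat{\mathcal L}_{n_1}[z^jR_\zeta]\big|\le T^{-0.45},\qquad 
\min_i\big|\widehat{\mathcal L}_{n_1}[R_\zeta/(z-\zeta_i)]\big|\ge T^{-0.1}. \tag{7}$$
Let $\widetilde\lambda$ be a measurably chosen admissible vector of least length, and let $\widehat p$ be that length.

**Step 2 (choice of products).** Let $n=\lceil(\log T)^{1/4}\rceil$ and $\eta_T=1/\log\log T$. List the $\alpha\ne0$ in decreasing order of $|\widetilde\lambda^\alpha|$. Let $\mathcal I$ be the shortest initial segment with $\prod_{\alpha\in\mathcal I}|\widetilde\lambda^\alpha|\le T^{-1/2-\eta_T}$. Put
$$Q_\zeta(z)=\prod_{\alpha\in\mathcal I}(z-\zeta^\alpha),\qquad Q_{\zeta,\alpha}(z)=\frac{Q_\zeta(z)}{z-\zeta^\alpha}.$$

**Step 3 (estimating equations).** Let $\widehat\Psi(\zeta)=(\widehat{\mathcal L}_n[z^jQ_\zeta])_{j=0}^{\widehat p-1}$, and take one Newton step:
$$\widehat\lambda=\widetilde\lambda-\{\partial\widehat\Psi(\widetilde\lambda)/\partial\zeta\}^{-1}\widehat\Psi(\widetilde\lambda).$$
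Read $\widehat\phi$ from the real parts of the coefficients of $\prod_i(z-\widehat\lambda_i)$. If any step is undefined, return an arbitrary value.

The procedure uses only $K$ and $\psi$.

**Theorem 3.** *Fix $K$ and $\eta>0$. With probability tending to one, uniformly over $\mathcal M_K$,*

*(1) $\widehat p=p$;*

*(2) after relabeling, $|\widehat\lambda_i-\lambda_i|\le T^{-1/2}\exp\{(1+\eta)a_iN_T\}$ for every $i$;*

*(3) $\|\widehat\phi-\phi\|\le T^{-1/2}\exp\{(1+\eta)N_T\max_ia_i\}$.*

The proof is in Appendix A.4.

### 4.2 Forecasting

An affine change of $X_t$ can be absorbed into $g$, so the location and scale of the true series require outside information. For delay-free mechanisms, nothing else is needed for forecasting.

Fix a horizon $h\ge0$. Let $W_t$ be a bounded vector function of $X_{t-l}^*,\ldots,X_t^*$ with nonsingular covariance matrix. The best forecast of $X_{t+h}$ that is linear in $W_t$ has slope
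$$\beta_h={\rm Var}(W_t)^{-1}{\rm Cov}(W_t,X_{t+h}).$$
We replace the unobserved response by one built from later observations. Define weights $\omega_j(\zeta)$ and a pseudo-response by
$$\sum_j\omega_j(\zeta)z^j=\sum_{i}\zeta_i^{h-n}\frac{Q_{\zeta,\mathbf e_i}(z)}{Q_{\zeta,\mathbf e_i}(\zeta_i)},\qquad 
\widetilde X_{t+h}={\rm Re}\sum_j\omega_j(\widehat\lambda)Y_{t+n+j}. \tag{8}$$
Let $\widehat\beta_h$ be the slope of the least squares regression, with intercept, of $\widetilde X_{t+h}$ on $W_t$ over $l<t\le T-n-|\mathcal I|$.

**Theorem 4.** *For every delay-free model in $\mathcal M_K$ and every $\eta>0$,*
$$\widehat\beta_h=b\,\beta_h+O_p(T^{-1/2+\eta}),$$
*where $b\neq0$ is the constant of Theorem 2 and depends on neither $h$ nor $W_t$.*

The proof is in Appendix A.5. Bounded functions of finitely many observations are dense in $L^2$. Hence the law of the observed series determines the optimal nonlinear forecast $E(X_{t+h}\mid X_t^*,X_{t-1}^*,\ldots)$, up to location and scale.

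## 5 Optimality of the Proposed Method

The estimator uses only autocovariances, so one might expect the full likelihood to do better. In the worst case it does not. We use the following separation condition on the products of the roots.

**(D)** For some $C$ and all $\alpha\ne\beta$,
$$|\lambda^\alpha-\lambda^\beta|\ge\{C(|\alpha|+|\beta|)\}^{-C}\max(|\lambda^\alpha|,|\lambda^\beta|).$$

It holds for every AR(1) model with $0<|\phi_1|<1$, and for Lebesgue-almost every stationary $\phi$ of each order; see Appendix A.1.

**Theorem 5.** *Let $\phi$ satisfy (D). There is a finite $d=d(\phi)$, equal to $1$ when $p=1$, with the following property. For each $i$ and each $\eta\in(0,1)$ there is $K$ such that, for all large $T$, the class $\mathcal M_K$ contains two models for which*

*(1) the innovations are standard normal, the memory is $d$, and $X_t^*\in\{-1,1\}$;*

*(2) the roots are $\lambda$ and $\lambda'$, where $\lambda'\to\lambda$ and*
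$$|\lambda_i'-\lambda_i|\ge 2T^{-1/2}\exp\{(1-\eta)a_iN_T\};$$

*(3) the total variation distance between the two laws of $(X_1^*,\ldots,X_T^*)$ tends to zero.*

The proof is in Appendix A.6. Its first ingredient is a signed version of the splitting construction of Nummelin (1978). This yields mechanisms for which the mean and autocovariances determine the entire observed law. The second is a convex duality argument, in the spirit of Donoho and Liu (1991), that matches the autocovariances of two different autoregressions.

By Theorem 5, under one of the two models any estimator of $\lambda_i$ errs by at least $T^{-1/2}\exp\{(1-\eta)a_iN_T\}$ with probability at least $1/2-o(1)$. Distinct roots and coefficients are locally Lipschitz functions of each other. Theorems 3 and 5 therefore give the minimax rate for $\phi$ as
$$T^{-1/2}\exp\big\{(C_\phi+o(1))(\log T)^{p/(p+1)}\big\},\qquad 
C_\phi=\frac{\max_ia_i}{(p!\,a_1\cdots a_p)^{1/(p+1)}}\Big(\frac{p+1}{2p}\Big)^{p/(p+1)}. \tag{9}$$
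The precise meaning of (9) is this. Every constant above $C_\phi$ is attained on every $\mathcal M_K$. Every constant below $C_\phi$ is unattainable on $\mathcal M_K$ once $K$ is large, even in an arbitrarily small neighborhood of $\phi$.

## 6 Discussion

Under our conditions, the order and coefficients of an autoregression can be learned without choosing an error model, and (9) is the price. In large samples, and for delay-free mechanisms, a sensitivity analysis of forecasts need only vary their location and scale.

Conditions like (R2) and (R4) cannot be dropped. Suppose that $p=1$, that the $\epsilon_t$ are fair signs, and that $0<\phi_1<1/2$. Applying the distribution function of $X_t$ to $X_t$ gives $\sum_{j\ge0}2^{-j-1}1(\epsilon_{t-j}=1)$, whatever the value of $\phi_1$. So some smoothness is needed. Likewise, the mechanism $X_t^*=X_t-\phi_1X_{t-1}$ erases the root. We do not know whether (R3) can be removed.

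The lower bound uses mechanisms with $d\ge1$. For the subclasses of memoryless or monotone mechanisms, Theorem 3 applies but may not be sharp. Our tuning choices serve the asymptotic theory, and we make no claim for series as short as the month of data analyzed by Zhang and Yi (2020).

## A Appendix

### A.1 Regularity Conditions

- **(R1)** $1\le p\le K$, $d\le K$, and $1/K\le a_i\le K$ for all $i$.
- **(R2)** $\nu$ is infinitely differentiable, and $E|\epsilon_t|^k+\int|\nu^{(k)}|\le(Kk)^{Kk}$ for all $k\ge1$.
- **(R3)** $|\lambda_i-\lambda^\alpha|\ge1/K$ for all $i$ and all $\alpha\ne\mathbf e_i$.
- **(R4)** $|c_i|\ge1/K$ for all $i$.

For large enough $K$, (R2) holds for normal and logistic laws and their finite mixtures. Likewise, (R3) holds for large $K$ whenever $\lambda_i\ne\lambda^\alpha$ for all $i$ and $\alpha\ne\mathbf e_i$, because $\lambda^\alpha\to0$. In particular, it follows from (D).

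Condition (D) is immediate for $p=1$. For general $p$, parametrize the roots locally by their log-moduli and by the arguments of the conjugate pairs. Let $\kappa\in\mathbb Z^p\setminus\{0\}$. If $|\lambda^\kappa-1|\le\varepsilon$, then an integer linear form in the log-moduli is $O(\varepsilon)$, and an integer linear form in the arguments is within $O(\varepsilon)$ of a multiple of $\pi$. At least one of the two forms is nonzero. So this event has measure $O(\varepsilon)$ in any bounded box, uniformly in $\kappa$. Take $\varepsilon=\|\kappa\|^{-p-1}$, apply the Borel–Cantelli lemma, and discard the null sets $\{\lambda^\kappa=1\}$. This gives (D) almost everywhere.

Below, $c$ and $C$ are positive constants that may change between occurrences. In A.2 and A.4 they depend only on $K$. We write $M_k$ for any bound of the form $(Ck)^{Ck}$. For a polynomial $q$, $\|q\|_1$ is the sum of the moduli of its coefficients. If $\max_i|\zeta_i|\le e^{-1/(2K)}$, then for every finite index set $\mathcal J$,
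$$\Big\|\prod_{\alpha\in\mathcal J}(z-\zeta^\alpha)\Big\|_1\le\exp\Big(\sum_\alpha|\zeta^\alpha|\Big)\le C. \tag{S.1}$$

### A.2 The proof of Theorem 1

**Step 1: Appell polynomials.** By (R1) and (R3), $V$ and $V^{-1}$ are bounded. Thus $\|A^n\|\le C\lambda_{\max}^n$, and Minkowski's inequality with (R2) gives $E|S_0|^k\le M_k$. Define polynomials $H_\alpha$ by the formal power series identity
$$\sum_\alpha H_\alpha(s)\frac{t^\alpha}{\alpha!}=\frac{e^{t\cdot Z(s)}}{Ee^{t\cdot Z(S_0)}}. \tag{S.2}$$
Then $H_0=1$ and $H_{\mathbf e_i}=Z_i$. The degree-$k$ truncation of the denominator is within $1/2$ of $1$ when $\max_j|t_j|\le(Ck)^{-C}$. Cauchy's estimate for its reciprocal gives
$$|H_\alpha(s)|\le M_k(1+|s|)^k\qquad(|\alpha|\le k). \tag{S.3}$$

Let $D_i=V_i\cdot\nabla$, so that $D_iZ_j=1(i=j)$. From (S.2), $E\{D^\beta H_\alpha(S_0)\}=\alpha!\,1(\alpha=\beta)$. The $H_\alpha$ with $|\alpha|<k$ span the polynomials of degree below $k$. Hence the operator
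$$\Pi_kF=\sum_{|\alpha|<k}\frac{E\{D^\alpha F(S_0)\}}{\alpha!}H_\alpha$$
fixes all those polynomials.

**Step 2: Smoothing.** Write $S_j=A^jS_0+\xi_j$, with $\xi_j$ independent of $\mathcal F_0$. The matrix $(\mathbf e_1,A\mathbf e_1,\ldots,A^{p-1}\mathbf e_1)$ is unit triangular. So $\xi_p$ has a density $\nu_p$, and by (R2) its derivatives of order $k$ have $L^1$ norm at most $M_k$.

For $n>d$ we have $E(Y_n\mid\mathcal F_0)=G_n(S_0)$, where $|G_n|\le1$ and $G_{n+j}(s)=EG_n(A^js+\xi_j)$. Put $n_0=d+p+1$. Then
$$G_{n_0}(s)=\int G_{d+1}(y)\,\nu_p(y-A^ps)\,dy,$$
so its derivatives of order $k$ are bounded by $M_k$. For $n\ge n_0$,
$$D^\alpha G_n(s)=\lambda^{(n-n_0)\alpha}E\{(D^\alpha G_{n_0})(A^{n-n_0}s+\xi_{n-n_0})\}.$$
Thus the derivatives of order $k$ of $G_n$ are bounded by $M_k\lambda_{\max}^{kn}$. By stationarity,
$$E\{D^\alpha G_n(S_0)\}=\alpha!\,b_\alpha\lambda^{n\alpha}, \tag{S.4}$$
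where $b_\alpha$ does not depend on $n$, $b_0=EY_0$, and $|b_\alpha|\le M_{|\alpha|}$ for $\alpha\neq0$.

**Step 3: Expansion.** Let $R$ be $G_n$ minus its Taylor polynomial of degree $k-1$ at zero. Then $R$ and its derivatives of order below $k$ are bounded by $M_k\lambda_{\max}^{kn}(1+|s|)^k$. Since $G_n-\Pi_kG_n=R-\Pi_kR$, (S.3) and (S.4) give
$$E\Big|G_n(S_0)-\sum_{|\alpha|<k}b_\alpha\lambda^{n\alpha}H_\alpha(S_0)\Big|\le M_k\lambda_{\max}^{kn}.$$
Both claims follow with $c_\alpha(W)=b_\alpha E\{WH_\alpha(S_0)\}$ and $b_i=b_{\mathbf e_i}$. ∎

The same proof with $k=1$ applies when $Y_n$ is replaced by any function $\Phi$ of $X_n^*,X_{n+1}^*,\ldots$ with $|\Phi|\le1$. It gives
$$|{\rm Cov}(W,\Phi)|\le C\lambda_{\max}^n. \tag{S.5}$$

### A.3 The proof of Theorem 2

For (1), we have $G_n(s)=F_n\{(A^ns)_1\}$ with $F_n(y)=Ef\{\mu+y+(\xi_n)_1\}$. Each $V_i$ has first coordinate one, so $D_iG_n(s)=\lambda_i^nF_n'\{(A^ns)_1\}$. Averaging over $S_0$ and using (S.4) gives $b_i=b$. Hence $c_i=bE\{f(X_0)Z_{i,0}\}$.

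The vectors $A^j\mathbf e_1$ span $\mathbb R^p$, so $Z_i(\mathbf e_1)\ne0$. Also $Z_{i,0}=Z_i(\mathbf e_1)\sum_{j\ge0}\lambda_i^j\epsilon_{-j}$, and the moving average weights of $X_0$ have generating function $\prod_l(1-\lambda_lz)^{-1}$. Therefore
$$E(X_0Z_{i,0})=Z_i(\mathbf e_1){\rm Var}(\epsilon_0)\prod_l(1-\lambda_l\lambda_i)^{-1}\ne0. \tag{S.6}$$

For (2), the density $\pi_X$ of $X_0$ is positive, so $b=-\int f\pi_X'=\int\pi_X\,df>0$. We consider the three cases in turn.

- If $p=1$, then $E\{f(X_0)Z_{1,0}\}={\rm Cov}\{f(X_0),X_0\}>0$.
- If $\nu$ is Gaussian, integration by parts gives $E\{f(X_0)Z_{i,0}\}=bE(X_0Z_{i,0})\ne0$.
- If the roots are positive, so are the moving average weights. Then $E\{f(X_0)\mid\epsilon_{-j}\}$ is nondecreasing and nonconstant. So every term of $\sum_j\lambda_i^jE\{f(X_0)\epsilon_{-j}\}$ is positive.

For (3), dominated convergence gives $Mb\to\theta_1$ and $ME(Y_0Z_{i,0})\to\theta_1E(X_0Z_{i,0})$ as $M\to\infty$. Now apply (S.6). ∎

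### A.4 The proof of Theorem 3

By (S.5), $E(\widehat\gamma_j-\gamma_j)^2\le C(j+1)/T$ for $j\le\log T$. Hence the event
$$\max_{j\le\log T}|\widehat\gamma_j-\gamma_j|\le\delta_T:=T^{-1/2}(\log T)^2$$
has probability tending to one uniformly. We argue on this event with $T$ large. All lags used below are then at most $\log T$.

**Step 1: The pilot estimate.** Theorem 1 with $k=k_0$ gives, for $j\le k_0^K$,
$$\mathcal L_{n_1}[z^jR_\lambda]=O(T^{-1/2}),\qquad 
\mathcal L_{n_1}[R_\lambda/(z-\lambda_i)]=c_i\lambda_i^{n_1}R_\lambda'(\lambda_i)+O(T^{-1/2}).$$
By (R1), (R3) and (R4), the main term has modulus at least $cT^{-1/12}$. So $\lambda$ is admissible and $\widehat p\le p$.

Let $\zeta$ and $\xi$ be any two admissible vectors. Write $R_\xi(z)=R_\xi(\zeta_i)+(z-\zeta_i)R(z)$. Then
$$R_\xi(\zeta_i)\,\widehat{\mathcal L}_{n_1}\Big[\frac{R_\zeta}{z-\zeta_i}\Big]
=\widehat{\mathcal L}_{n_1}\Big[\frac{R_\zeta}{z-\zeta_i}R_\xi\Big]-\widehat{\mathcal L}_{n_1}[RR_\zeta].$$
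The polynomials $R$ and $R_\zeta/(z-\zeta_i)$ have bounded coefficients and degree at most $k_0^K$. By (7), the right side is $O(T^{-0.45})$, and so
$$|R_\xi(\zeta_i)|\le CT^{-0.35}. \tag{S.7}$$

Take any sequence of models and samples with $T\to\infty$. Pass to a subsequence along which $p$ and $\widehat p$ are constant, $\lambda\to\lambda^\circ$ and $\widetilde\lambda\to\zeta^\circ$. Apply (S.7) in both directions. It shows that each $\lambda_i^\circ$ is a nonempty product of entries of $\zeta^\circ$, and each entry of $\zeta^\circ$ is a nonempty product of entries of $\lambda^\circ$. The limit satisfies (R3), so each $\lambda_i^\circ$ must itself be an entry of $\zeta^\circ$.

Thus, uniformly, $\widehat p=p$ and $\widetilde\lambda-\lambda\to0$ after relabeling. Condition (R3) then gives $|R_{\widetilde\lambda}(\lambda_i)|\ge c|\widetilde\lambda_i-\lambda_i|$. By (S.7),
$$\|\widetilde\lambda-\lambda\|\le T^{-1/3}. \tag{S.8}$$

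**Step 2: The bias.** Let $N=|\mathcal I|$ and $e^{-x}=\min_{\alpha\in\mathcal I}|\widetilde\lambda^\alpha|$. By (3) and (S.8), $N/N_T\to1$ and $x\asymp(\log T)^{1/(p+1)}$. Also $|\alpha|\le Kx$ on $\mathcal I$, and $\mathcal I$ contains every $\mathbf e_i$.

For $\alpha\in\mathcal I$ and nonzero $\beta\notin\mathcal I$, (S.8) gives $|\lambda^\beta|\le2|\lambda^\alpha|$. It also gives $\prod_{\alpha\in\mathcal I}|\lambda^\alpha|\le2T^{-1/2-\eta_T}$. Hence
$$|Q_\lambda(\lambda^\beta)|+|Q_{\lambda,\alpha}(\lambda^\beta)|\le C3^Ne^xT^{-1/2-\eta_T}.$$
Apply Theorem 1 with $k=\lceil K(\log T)/n\rceil$. Then $k>Kx$ and $\lambda_{\max}^{kn}\le1/T$. Moreover, $\log M_k+N+x=o(\eta_T\log T)$. Using (S.1) for the remainder, we obtain, for $0\le j<p$ and $\alpha\in\mathcal I$,
$$\mathcal L_n[z^jQ_\lambda]=O(T^{-1/2}),\qquad 
\mathcal L_n[z^jQ_{\lambda,\alpha}]=c_\alpha\lambda^{(n+j)\alpha}Q_{\lambda,\alpha}(\lambda^\alpha)+O(T^{-1/2}). \tag{S.9}$$

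**Step 3: The Jacobian.** Define $\Psi$ as $\widehat\Psi$, with $\mathcal L_n$ in place of $\widehat{\mathcal L}_n$. Then
$$\frac{\partial\Psi_j}{\partial\zeta_i}(\lambda)=-\sum_{\alpha\in\mathcal I}\alpha_i\lambda^{\alpha-\mathbf e_i}\mathcal L_n[z^jQ_{\lambda,\alpha}].$$
By (S.9), the index $\alpha=\mathbf e_i$ has main term $-\lambda_i^jw_i$, where $w_i=c_i\lambda_i^nQ_{\lambda,\mathbf e_i}(\lambda_i)$. We have
$$|Q_{\lambda,\mathbf e_i}(\lambda_i)|=|\lambda_i|^{N-1}\prod_{\alpha\in\mathcal I\setminus\{\mathbf e_i\}}|1-\lambda^\alpha/\lambda_i|\ge c|\lambda_i|^N, \tag{S.10}$$
because each factor is at least $1/K$ and $\sum_\alpha|\lambda^\alpha/\lambda_i|\le C$. So $|w_i|\ge c|\lambda_i|^{n+N}=T^{-o(1)}$.

Any other contributing index has $\alpha_i\ge1$ and $2\le|\alpha|\le Kx$. Since $\log x=o(n)$,
$$|c_\alpha\lambda^{n\alpha}|\le M_{|\alpha|}\lambda_{\max}^{n|\alpha|/2}|\lambda_i|^n\le|\lambda_i|^n.$$
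For the same indices,
$$|Q_{\lambda,\alpha}(\lambda^\alpha)|\le\prod_{\beta\in\mathcal I\setminus\{\alpha\}}(|\lambda_i|\lambda_{\max}+|\lambda^\beta|)\le C(|\lambda_i|\lambda_{\max})^N.$$
Together they contribute at most $CNx\lambda_{\max}^N|w_i|=o(|w_i|)$. The errors in (S.9) are also $o(|w_i|)$ after summation. Therefore
$$\partial\Psi(\lambda)/\partial\zeta=-\{\mathcal V+o(1)\}\,{\rm diag}(w_1,\ldots,w_p), \tag{S.11}$$
where the Vandermonde matrix $\mathcal V=(\lambda_i^j)_{j,i}$ has bounded inverse.

**Step 4: The Newton step.** On the polydisc in (S.1), $\|\widehat\Psi\|\le C$ and $\|\widehat\Psi-\Psi\|\le C\delta_T$. By Cauchy's estimates and (S.8), the matrix $\widehat J=\partial\widehat\Psi(\widetilde\lambda)/\partial\zeta$ is within $O(T^{-1/3})$ of (S.11). So it has the same form. Taylor's formula and (S.9) give
$$\widehat J(\widehat\lambda-\lambda)=-\widehat\Psi(\lambda)+O(T^{-2/3})=O(\delta_T).$$
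Hence $|\widehat\lambda_i-\lambda_i|\le C\delta_Te^{a_i(n+N)}$. Since $n+\log\log T=o(N_T)$, part (2) follows. Part (3) follows because $\phi$ is a polynomial in the roots. ∎

### A.5 The proof of Theorem 4

By (S.1) and (S.10), $\sum_j|\omega_j(\lambda)|\le T^{o(1)}$. The numerators and denominators in (8) have bounded derivatives in $\zeta$, and $|\lambda_i|^{-n}=T^{o(1)}$. Theorem 3 therefore gives $\sum_j|\omega_j(\widehat\lambda)-\omega_j(\lambda)|\le T^{-1/2+o(1)}$ with probability tending to one.

By (S.5), the sample variance of $W_t$ and its sample covariances with the $Y_{t+n+j}$ all have error $O_p(\delta_T)$, uniformly in $j<N$.

The proof of (S.9) holds with any bounded $\mathcal F_0$-measurable variable in place of $Y_0$. With Theorems 1(2) and 2(1), it yields
$$\sum_j\omega_j(\lambda){\rm Cov}(W_0,Y_{n+j})=b\sum_i\lambda_i^hE(W_0Z_{i,0})+O(T^{-1/2+o(1)}).$$
By (2), the sum on the right is ${\rm Cov}(W_0,X_h)$. Substituting into the normal equations proves the claim. Finally, $b\ne0$ by (R4). ∎

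### A.6 The proof of Theorem 5

Take $\phi_0=0$ and standard normal innovations. For small $\tau>0$, obtain $\lambda'$ by multiplying $\lambda_i$ by $1-\tau$, and doing the same to its conjugate if $\lambda_i$ is not real. Primes denote quantities computed under $\lambda'$.

Fix $\rho\in(\sqrt{\lambda_{\max}},1)$ and $\eta_1\in(0,1/2)$ such that
$$(a_i+3\log\rho)(1-2\eta_1)>(1-\eta)a_i.$$
Choose $x=x_T$ with $\mathcal S(x)\sim(\frac12-\eta_1)\log T$, and set
$$\delta=T^{-1/2}/\log T,\qquad \tau=\delta\,(\rho^3/|\lambda_i|)^{\mathcal N(x)}. \tag{S.12}$$
By (3), $\mathcal N(x)\sim(1-2\eta_1)^{p/(p+1)}N_T$. So $\tau=T^{-1/2+o(1)}$, and part (2) holds for large $T$. It remains to construct the two mechanisms. Constants may now depend on $\phi$ and $\eta$.

**Step 1: Gaussian expansions.** Let $\pi$ be the $N(0,\Sigma)$ density of $S_0$, let $P$ be the transition kernel of $S_t$, and let $\|\cdot\|_r$, $r\ge2$, be the $L^r(\pi)$ norm. Put $\widetilde H_\alpha=(-D)^\alpha\pi/\pi$. From (S.2) and integration by parts,
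$$PH_\alpha=\lambda^\alpha H_\alpha,\qquad \int H_\alpha\widetilde H_\beta\,\pi=\alpha!\,1(\alpha=\beta). \tag{S.13}$$
Here $H_\alpha$ and $\widetilde H_\alpha$ are Wick products of the linear forms $Z_j(s)$ and $\widetilde Z_j(s)=V_j^{\rm T}\Sigma^{-1}s$, respectively.

We use two standard facts (Janson 1997, Chapters 3 and 5). A Wick product of $k$ jointly Gaussian variables has $L^2$ norm at most $\sqrt{k!}$ times the product of their norms. For $r>2$, its $L^r$ norm is at most $2(r-1)^{k/2}$ times its $L^2$ norm; the factor $2$ allows for complex values. Since $|\alpha|!\le p^{|\alpha|}\alpha!$,
$$\|H_\alpha\|_2\|\widetilde H_\alpha\|_2\le\alpha!\,\chi^{|\alpha|},\qquad \chi=p\max_j\|Z_j\|_2\|\widetilde Z_j\|_2.$$
Choose an integer $\ell\ge1$ with $\chi\lambda_{\max}^\ell<1$. When $p=1$ we have $\chi=1$ and take $\ell=1$. Then choose $r>2$ and $\theta<1$ with $\sqrt{r-1}\,\chi\lambda_{\max}^\ell<\theta$.

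Let $w(s)=e^{-C_0(1+|s|^2)}$. Take $C_0$ so large that, under $\lambda$ and under $\lambda'$ for all small $\tau$,
$$w\le\pi,\qquad w(s)w(\tilde s)\le\nu_p(\tilde s-A^ps).$$
For real functions with $|u|,|v|\le w$, put $u_\alpha=\int H_\alpha u/\alpha!$ and $v_\alpha=\int v\widetilde H_\alpha\pi$. Then $|u_\alpha|\le\|H_\alpha\|_2/\alpha!$, so
$$|\lambda^{\ell\alpha}u_\alpha|\,\|\widetilde H_\alpha\|_r\le2\theta^{|\alpha|}. \tag{S.14}$$
Let $uP^n$ be the density obtained by applying $n$ transitions to the signed density $u$. For $n\ge\ell$,
$$uP^n/\pi=\sum_\alpha\lambda^{n\alpha}u_\alpha\widetilde H_\alpha\quad\text{in }L^r(\pi). \tag{S.15}$$
Indeed, the series converges by (S.14), both sides have the same integral against every $H_\beta\pi$ by (S.13), and polynomials are dense in $L^2(\pi)$. These statements also hold under $\lambda'$.

**Step 2: Choice of $u$ and $v$.** Fix $v$ with $|v|\le w/2$ and with $v_0,v_{\mathbf e_1},\ldots,v_{\mathbf e_p}$ all nonzero. This only requires avoiding finitely many proper subspaces.

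We need $u$ to have no very small coefficient, and use the device in Sokal (2011). Since $D^\alpha H_\alpha=\alpha!$ and $|D^\alpha(w^2)|\le M_{|\alpha|+1}w$, integration by parts gives
$$\alpha!\int w^2\le M_{|\alpha|+1}\int|H_\alpha|w.$$
Enumerate the indices $\alpha$, including zero, by increasing $|\alpha|$. For the $j$th index, let $h_j$ be the real or imaginary part of $H_\alpha/\alpha!$, whichever makes $\int|h_j|w$ larger. Define
$$u=\sum_{j\ge1}\pm3^{-j}w\,{\rm sgn}(h_j).$$
Choose the signs successively, so that the integral of the $j$th term against $h_j$ has the same sign as that of the sum of the earlier terms. The later terms cancel at most half of the $j$th contribution. So $|u|\le w/2$ and $|\int uh_j|\ge\frac123^{-j}\int|h_j|w$. As $j\le(|\alpha|+1)^p$,
$$|u_\alpha|\ge\exp\{-C(|\alpha|+1)^p\log(|\alpha|+2)\}. \tag{S.16}$$

Put $\kappa_\alpha=\lambda^{\ell\alpha}u_\alpha v_\alpha$, and define $\kappa_\alpha'$ under $\lambda'$ from the same functions $u$ and $v$. By (S.14), both are at most $2\theta^{|\alpha|}$ in modulus. We claim that
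$$|v_0'-v_0|+\sum_{\alpha\ne0}|\kappa_\alpha'-\kappa_\alpha|\le C\tau^{c}. \tag{S.17}$$
The matrices $V'$ and $\Sigma'$ are rational in $\tau$ and invertible at $\tau=0$. Consider the generating functions
$$\sum_\alpha u_\alpha't^\alpha=\frac{\int u(s)e^{t\cdot Z'(s)}ds}{E'e^{t\cdot Z'(S_0)}},\qquad 
\sum_\alpha v_\alpha'\frac{t^\alpha}{\alpha!}=\int v(s)\pi'(s-V't)\,ds.$$
By their Gaussian form, they extend holomorphically to $t\in\mathbb C^p$ and to $\tau$ in a small complex disc, where they are bounded by $Ce^{C|t|^2}$. For $k=|\alpha|\ge1$, Cauchy's estimate on $|t_j|=\sqrt k$ gives $|u_\alpha'v_\alpha'|\le C^k\alpha!\,k^{-k}\le C^k$ throughout that disc.

Cauchy's estimate in $\tau$ now gives $|\kappa_\alpha'-\kappa_\alpha|\le C^k\tau$ and $|v_0'-v_0|\le C\tau$. Summing $\min(C^k\tau,4\theta^k)$ over $\alpha$ proves (S.17).

**Step 3: The mechanisms.** Let $U_t$ consist of a fair bit and an independent variable $\Xi_t$ that is uniform on $[-1,1]$. Put $L=\ell+p$. Let $J_t$ be the indicator that the last $L$ bits, ending at time $t$, read $0\cdots01$. For a small fixed $\varepsilon>0$, define
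$$O_t=\varepsilon J_t\frac{v(S_{t-p})\,u(S_t)}{\nu_p(S_t-A^pS_{t-p})},\qquad X_t^*=2\cdot1(\Xi_t\le O_t)-1. \tag{S.18}$$
Then $|O_t|\le\varepsilon$. This is a mechanism of the form (5) with $d=\max(2p,L)-1$, which equals $1$ when $p=1$. Given the true series and the bits, the $X_t^*$ are independent with means $O_t$.

The $J_t$ cannot equal one at two times less than $L$ apart, and they are independent at times at least $L$ apart. The denominator in (S.18) cancels the transition density from $S_{t-p}$ to $S_t$. Put $\varepsilon_1=\varepsilon2^{-L}$. The Markov property gives, for $t_1<\cdots<t_k$,
$$E(X_{t_1}^*\cdots X_{t_k}^*)=m\prod_{j=1}^{k-1}(m+\Gamma_{t_{j+1}-t_j}), \tag{S.19}$$
where $m=\varepsilon_1u_0v_0$ and $m+\Gamma_n=\varepsilon_11(n\ge L)\int(uP^{n-p})v$. By (S.15),
$$\Gamma_n=-m\quad(n<L),\qquad \Gamma_{L+n}=\varepsilon_1\sum_{\alpha\ne0}\kappa_\alpha\lambda^{n\alpha}\quad(n\ge0). \tag{S.20}$$
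In particular, $|\Gamma_n|\le C\varepsilon\lambda_{\max}^n$, with $C$ independent of $\varepsilon$. All of this holds for any $|v|\le w$, and under either set of roots.

The first model has roots $\lambda$ and uses $v+f$ in place of $v$, with $f$ to be chosen. The second has roots $\lambda'$ and uses $v$.

**Step 4: Reduction to autocovariances.** We show that part (3) holds if the two models have the same $m$ and their values of $\Gamma_n$ differ by at most $C\delta\rho^n$.

Fix signs $y_1,y_2,\ldots$, and put $\Lambda_t=E\prod_{s=1}^t(1+y_sX_s^*)$, with $\Lambda_0=1$. This is $2^t$ times the probability of observing $y_1,\ldots,y_t$. Let $m_t$ be the conditional mean of $X_t^*$ given $y_1,\ldots,y_{t-1}$. Then $\Lambda_t=\Lambda_{t-1}(1+y_tm_t)$ and $|m_t|\le\varepsilon$.

Expand the product and group the terms containing $t$ by their previous time index. By (S.19),
$$\Lambda_t-\Lambda_{t-1}=y_t\Big\{m+\sum_{s<t}(\Lambda_s-\Lambda_{s-1})(m+\Gamma_{t-s})\Big\}.$$
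Dividing by $y_t\Lambda_{t-1}$ gives
$$m_t=m+\sum_{s<t}\Gamma_{t-s}\;y_sm_s\prod_{j=s}^{t-1}(1+y_jm_j)^{-1}.$$
As a function of the $m_j\in[-\varepsilon,\varepsilon]$, the factor multiplying $\Gamma_n$ is bounded by $(1-\varepsilon)^{-n}$. It is Lipschitz in the supremum norm with constant $(n+1)(1-\varepsilon)^{-n-1}$.

Fix $\varepsilon<\min(1/2,1-\rho)$ so small that $\sum_n|\Gamma_n|(n+1)(1-\varepsilon)^{-n-1}\le1/2$ for all the mechanisms of Step 3. Subtracting the two recursions gives
$$\sup_t|m_t-m_t'|\le2C\delta\sum_n\{\rho/(1-\varepsilon)\}^n\le C\delta.$$
By the chain rule, the Kullback–Leibler divergence between the two samples is at most $CT\delta^2\to0$. Pinsker's inequality gives part (3).

**Step 5: Duality.** Write $f_\alpha=\int f\widetilde H_\alpha\pi$. By (S.20) and Step 4, it suffices to find $f$ with $|f|\le w/\log T$ and $f_0=v_0'-v_0$ such that, for all $n\ge0$,
$$\Big|\sum_{\alpha\ne0}\lambda^{(\ell+n)\alpha}u_\alpha f_\alpha-\sum_{\alpha\ne0}(\kappa_\alpha'\lambda'^{\,n\alpha}-\kappa_\alpha\lambda^{n\alpha})\Big|\le\delta\rho^n. \tag{S.21}$$
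Consider the real sequences whose initial entry is $f_0$ and whose later entries are the first sums in (S.21), each perturbed by at most $\delta\rho^n$. The allowed $f$ form a weakly compact convex subset of $L^2(\pi)$. So these sequences form a compact convex set in the product topology, whose continuous linear functionals involve only finitely many coordinates.

By the separation theorem, $f$ exists provided that, for every real number $q_*$ and every real polynomial $q$,
$$\Big|q_*(v_0'-v_0)+\sum_{\alpha\ne0}\{\kappa_\alpha'q(\lambda'^{\,\alpha})-\kappa_\alpha q(\lambda^\alpha)\}\Big|\le\frac{I}{\log T}+\delta B. \tag{S.22}$$
Here
$$B=\sum_n|q_n|\rho^n,\qquad I=\int|F|w\pi,\qquad F=q_*+\sum_{\alpha\ne0}q(\lambda^\alpha)\lambda^{\ell\alpha}u_\alpha\widetilde H_\alpha,$$
and $F$ is real by (S.15).

Put $\sigma=\max\{|q_*|,\sup_{\alpha\ne0}|q(\lambda^\alpha)|\}$. In the next two steps, all constants and $o(1)$ terms are independent of $q_*$ and $q$.

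**Step 6: A bound for $\sigma$.** We prove that
$$\sigma\le T^{o(1)}I+2B/T. \tag{S.23}$$
For $y\asymp(\log T)^{1/(p+1)}$, put $Q(z)=\prod_{\alpha\in\mathcal I_y}(z-\lambda^\alpha)$ and $Q_\alpha=Q/(z-\lambda^\alpha)$. The nodes are distinct by (D). Hermite's interpolation formula states that, for $|z|<\rho$,
$$q(z)=\sum_{\alpha\in\mathcal I_y}q(\lambda^\alpha)\frac{Q_\alpha(z)}{Q_\alpha(\lambda^\alpha)}+\frac{Q(z)}{2\pi\mathrm i}\oint_{|\zeta|=\rho}\frac{q(\zeta)\,d\zeta}{Q(\zeta)(\zeta-z)}.$$
On the contour, $|q|\le B$ and $|Q|\ge c\rho^{\mathcal N(y)}$. By (D),
$$|Q_\alpha(\lambda^\alpha)|\ge(Cy)^{-C\mathcal N(y)}\prod_{\beta\in\mathcal I_y\setminus\{\alpha\}}|\lambda^\beta|,$$
and $\mathcal N(y)\log y=o(\log T)$. Since $\lambda_{\max}/\rho<\rho$, we obtain, for $|z|\le\lambda_{\max}/\rho$,
$$|q(z)|\le T^{o(1)}\max_{\alpha\in\mathcal I_y}\frac{|q(\lambda^\alpha)Q_\alpha(z)|}{\prod_{\beta\in\mathcal I_y\setminus\{\alpha\}}|\lambda^\beta|}+CB\rho^{-\mathcal N(y)}|Q(z)|. \tag{S.24}$$

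Take $y$ with $\mathcal S(y)\sim2\log T$. If $|z|\le e^{-y}$, then $|z-\lambda^\beta|\le2|\lambda^\beta|$ for every $\beta\in\mathcal I_y$. Applying (S.24) at the products outside $\mathcal I_y$ gives
$$\sigma\le T^{o(1)}\max\Big\{|q_*|,\max_{\alpha\in\mathcal I_y}|q(\lambda^\alpha)|\Big\}+B/T.$$
By (S.13), $\int F\pi=q_*$ and $\int FH_\alpha\pi=\alpha!\,q(\lambda^\alpha)\lambda^{\ell\alpha}u_\alpha$ for $\alpha\neq0$. On $\mathcal I_y$ we have $|\alpha|\le Cy$. So $\|H_\alpha\|_2$, $|\lambda^{-\ell\alpha}|$ and, by (S.16), $|u_\alpha|^{-1}$ are all at most $T^{o(1)}$. Hence
$$\sigma\le T^{o(1)}\|F\|_2+B/T.$$

If $\sigma\le2B/T$, then (S.23) holds. Otherwise $\sigma\le T^{o(1)}\|F\|_2$, and (S.14) gives $\|F\|_r\le C\sigma\le T^{o(1)}\|F\|_2$. Let $\Omega=\{|F|>\|F\|_2/\sqrt2\}$. Hölder's inequality gives
$$\tfrac12\|F\|_2^2\le\|F\|_r^2\,\pi(\Omega)^{1-2/r},$$
so $\pi(\Omega)\ge T^{-o(1)}$. Because $\pi$ is Gaussian, at least half of this mass lies in a centered ball of radius $o(\sqrt{\log T})$. On that ball $w\ge T^{-o(1)}$. Therefore $I\ge T^{-o(1)}\|F\|_2$, which proves (S.23).

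**Step 7: Verification of (S.22).** Apply (S.24) with $y=x$ on the disc $|z|\le|\lambda_i|/\rho$. There $|Q_\alpha(z)|\le C$ and $|Q(z)|\le C(|\lambda_i|/\rho)^{\mathcal N(x)}$. The denominator in (S.24) is at least $e^{-\mathcal S(x)}$. Cauchy's estimate then gives
$$\sup_{|z|\le|\lambda_i|}\Big|\frac{dq}{dz}\Big|\le T^{1/2-\eta_1+o(1)}\sigma+CB(|\lambda_i|/\rho^2)^{\mathcal N(x)}.$$
If $\lambda'^{\,\alpha}\ne\lambda^\alpha$, both points lie in $|z|\le|\lambda_i|$, and they differ by at most $\tau|\alpha|\lambda_{\max}^{|\alpha|}\le C\tau$. Also $\sum_\alpha|\kappa_\alpha'|\le C$. By (S.12) and (S.17), the left side of (S.22) is at most
$$C\tau^c\sigma+T^{-\eta_1+o(1)}\sigma+C\rho^{\mathcal N(x)}\delta B.$$
By (S.23), this is at most $T^{-c}I+o(1)\,\delta B$. So (S.22) holds for large $T$. The required $f$ exists, and part (3) follows.

**Step 8: Membership in $\mathcal M_K$.** Conditions (R1)–(R3) hold in both models with a fixed $K$, because $\lambda'\to\lambda$. By (S.19), ${\rm Cov}(X_0^*,X_n^*)=m\Gamma_n$. By (S.20) and (R3), in each model the coefficient of the $n$th power of the $j$th root in this covariance converges, as $T\to\infty$, to
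$$\varepsilon_1^2\,u_0v_0\,u_{\mathbf e_j}v_{\mathbf e_j}\lambda_j^{-p}\ne0.$$
The series $Y_t=\psi(X_t^*)$ is a fixed nonconstant affine function of $X_t^*$, and expansions in distinct exponentials are unique. So $c_j$ is a fixed positive multiple of that coefficient. Thus (R4) holds for a $K$ that does not depend on $T$, which completes the proof. ∎
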